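\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{dsfont}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Pow}{\mathrm{Pow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{One Exceedance Pattern Is Enough:\\
A Short Proof of Non-monotonicity\\ in Monte Carlo Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Monte Carlo permutation tests can lose power when one more permutation is sampled. Cha, Lee, Schrab and Kim recently proved that, outside a degenerate case, the power has infinitely many strict local maxima as a function of the number of permutations. In this paper, we give a short proof of their theorem at full strength, with no binomial calculations. At each of the budgets in question, the rejection event contains those of both neighboring budgets, and a single pattern of exceedances shows that both comparisons are strict. The same argument locates the strict local maxima when permutations are sampled without replacement.
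\end{abstract}

\section{Introduction}

Permutation tests assess an observed statistic by comparing it with its values on rearranged data \citep{fisher1935,pitman1937}. The comparison is usually limited to $B$ randomly chosen rearrangements \citep{dwass1957}, and the type I error is controlled at the nominal level $\alpha$ for every $B$ \citep{hemerik2018}. The effect of $B$ on power is less obvious. Along budgets with $(B+1)\alpha\in\mathbb{N}$, power is known to be monotone under a likelihood ratio condition \citep{hope1968} or a concavity condition \citep{jockel1986}.

Between such budgets, rounding matters. \citet{racine2007} computed its effect on the size of simulation-based tests, and \citet{chernick2002} described a similar sawtooth in the power of exact binomial tests. For permutation tests, \citet{rindt2021} noted that a larger budget can lower the chance of rejection on a fixed dataset. The general result is due to \citet{cha2026}. They showed that the unconditional power has a strict local maximum whenever the integer rejection threshold rises and then stays level, and that this happens infinitely often for every $\alpha\in(0,1)$.

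Their proof, the only earlier one that we know of, has two stages. The first derives two recursions for conditional binomial tail probabilities, one for each side of the maximum. It checks that a binomial mass in each recursion is positive on non-degenerate datasets, and then averages over the data. The second finds the limiting slope of the threshold and uses three arguments by contradiction to produce infinitely many suitable budgets.

The purpose of this article is to show that none of these calculations is needed, if one compares the rejection events themselves. An inclusion of events replaces both recursions, and one explicit pattern of exceedances replaces both positivity checks. The only probability to be evaluated is that of this pattern. The second stage reduces to the fact that a fractional part is bounded. Since the binomial law is no longer used, the first stage also applies to dependent draws.

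The ingredients have clear precedents. The theorem, the notation and the language of jumps and plateaus are those of \citet{cha2026}. They also couple consecutive exceedance counts, and our inclusion is implicit in their recursions. Comparing probabilities by nesting events is the basic idea of the coupling method \citep{lindvall1992}, and reading all budgets from one stream of draws is standard in sequential testing \citep{besag1991,fischer2025}. Tracking the increments of $\lfloor n\alpha\rfloor$ through the fractional part of $n\alpha$ is classical in the study of mechanical words \citep[Chapter~2]{lothaire2002}. Our proofs invoke no result from these works.

We proceed as follows. Section~\ref{sec:setup} defines the test. Section~\ref{sec:main} states the theorem, explains the argument and records what else it yields. Section~\ref{sec:example} works through an example, and Section~\ref{sec:takeaways} concludes. The complete proofs are in Appendix~\ref{sec:proofs}.

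\section{Monte Carlo permutation tests}\label{sec:setup}

We work in the setting of \citet{cha2026}, with the tests for all budgets placed on one probability space.

\subsection{The exact test}

A finite group $\calG$ acts on the data $\calX$, and a real-valued statistic $T$ measures evidence against the null hypothesis. The exact permutation $p$-value is
\[
q(\calX)\coloneqq\frac{1}{|\calG|}\sum_{\pi\in\calG}\1\{T(\calX^\pi)\ge T(\calX)\}.
\]
The identity contributes one to the sum, so $q(\calX)>0$ for every dataset.

\subsection{The Monte Carlo test}

Draw $\pi_1,\pi_2,\ldots$ uniformly from $\calG$, independently of each other and of $\calX$. Define the exceedance indicators and their partial sums by
\[
Y_i\coloneqq\1\{T(\calX^{\pi_i})\ge T(\calX)\},
\qquad
R_B\coloneqq Y_1+\cdots+Y_B .
\]
Conditionally on $\calX$, the $Y_i$ are independent and equal one with probability $q(\calX)$. The test with budget $B$ and level $\alpha\in(0,1)$ rejects when $p_B\coloneqq(1+R_B)/(B+1)$ is at most $\alpha$.

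\paragraph{Rejection events and power.}
Since $R_B$ is an integer, the test rejects precisely on the event
\[
E_B\coloneqq\{R_B\le k_B\},
\qquad\text{where}\qquad
k_B\coloneqq\lfloor(B+1)\alpha\rfloor-1 .
\]
Its unconditional power is $\Pow(B)\coloneqq\mP(E_B)$, where the probability is over both the data and the draws. Using the same stream of draws for every budget does not change any of these probabilities.

\section{Nested rejection events and power non-monotonicity}\label{sec:main}

One more draw raises the count $R_B$ by zero or one. If the threshold rises at the same time, the draw cannot cancel a rejection. If the threshold stays level, the draw cannot create one. These two statements hold for every dataset and every sequence of permutations, and they fix the direction of each step of the power curve.

\paragraph{Jumps, plateaus and peak indices.}
As $0<\alpha<1$, the increment $k_B-k_{B-1}$ is one or zero. We say that there is a \emph{jump} at $B$ in the first case and a \emph{plateau} at $B$ in the second. We call $B\ge2$ a \emph{peak index} if
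\[
k_B-k_{B-1}=1
\qquad\text{and}\qquad
k_{B+1}-k_B=0 .
\]
When $q(\calX)=1$ almost surely, the power is zero at every budget. This is the only case that has to be excluded.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
$\mP(q(\calX)<1)>0$.
\end{assumption}

The following is Theorem~1 of \citet{cha2026}, with the same hypotheses and conclusions.

\begin{theorem}[Infinitely many strict local maxima]\label{thm:main}
Let $\alpha\in(0,1)$ and suppose that Assumption~\ref{ass:nondeg} holds.
\begin{enumerate}
\item[(i)] Every peak index $B$ satisfies
\[
\Pow(B)>\Pow(B-1)
\qquad\text{and}\qquad
\Pow(B)>\Pow(B+1).
\]
\item[(ii)] There are infinitely many peak indices, and hence infinitely many strict local maxima of $\Pow$.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont\label{rem:converse}
There are no other strict local maxima at budgets $B\ge2$. A plateau at $B$ gives $E_B\subseteq E_{B-1}$, because $R_{B-1}\le R_B$. A jump at $B+1$ gives $E_B\subseteq E_{B+1}$, because $R_{B+1}\le R_B+1$. Neither inclusion depends on how the permutations are sampled.
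\end{remark}

\paragraph{A single witness.}
At a peak index, the test rejects whenever either of its neighbors does. It is therefore enough to exhibit one way for it to reject alone. We use the event
\begin{equation}\label{eq:witness}
W_B\coloneqq
\bigl\{(Y_1,\ldots,Y_{B+1})=(\underbrace{1,\ldots,1}_{k_B},\underbrace{0,\ldots,0}_{B-k_B},1)\bigr\}.
\end{equation}
On this event the count climbs to $k_B$, waits until the threshold reaches it at draw $B$, and then moves above the threshold again.

\paragraph{Other sampling schemes.}
Independence of the draws is used only to see that $\mP(W_B)>0$. The next proposition, which is not needed for Theorem~\ref{thm:main}, states what remains true without it. It also shows that, for exchangeable indicators, nothing is lost by considering a single pattern.

\begin{proposition}\label{prop:general}
Let $B$ be a peak index, and let $(\calX,\pi_1,\ldots,\pi_{B+1})$ have any joint distribution. Then
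\[
\Pow(B)-\max\{\Pow(B-1),\Pow(B+1)\}\ge\mP(W_B).
\]
If $Y_1,\ldots,Y_{B+1}$ are exchangeable, then $\Pow$ has a strict local maximum at $B$ if and only if $\mP(W_B)>0$.
\end{proposition}

\begin{corollary}[Sampling without replacement]\label{cor:wor}
Suppose that the permutations are sampled uniformly without replacement from $\calG\setminus\{\mathrm{id}\}$, independently of $\calX$, and let $2\le B\le|\calG|-2$. Then $\Pow$ has a strict local maximum at $B$ if and only if $B$ is a peak index and
\[
\mP\bigl(k_B+2\le|\calG|\,q(\calX)\le|\calG|-B+k_B\bigr)>0 .
\]
\end{corollary}

\section{A concrete example}\label{sec:example}

Take $\alpha=0.05$. Then $k_{38}=0$ and $k_{39}=k_{40}=1$, so $B=39$ is a peak index. Table~\ref{tab:example} lists the decisions of the three tests in all possible cases. It is the same for every statistic and every data distribution.

\begin{table}[ht]
\centering
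\begin{tabular}{lccc}
\toprule
Exceedances & $B=38$ & $B=39$ & $B=40$\\
\midrule
$R_{38}=0$ and $(Y_{39},Y_{40})\ne(1,1)$ & reject & reject & reject\\
$R_{38}=0$ and $(Y_{39},Y_{40})=(1,1)$ & reject & reject & --\\
$R_{38}=1$ and $(Y_{39},Y_{40})=(0,0)$ & -- & reject & reject\\
$R_{38}=1$ and $(Y_{39},Y_{40})=(0,1)$ & -- & reject & --\\
$R_{39}\ge2$ & -- & -- & --\\
\bottomrule
\end{tabular}
\caption{Decisions at level $\alpha=0.05$. A dash means that the test does not reject.}
\label{tab:example}
\end{table}

\paragraph{The inclusion.}
Every row that contains a rejection has one at $B=39$. Thus $E_{38}\cup E_{40}\subseteq E_{39}$.

\paragraph{The witness.}
On $W_{39}$, draws $1$ and $40$ are the only exceedances among the first forty. This falls in the fourth row, and the three $p$-values are
\[
p_{38}=\frac{2}{39}>0.05,
\qquad
p_{39}=\frac{2}{40}=0.05,
\qquad
p_{40}=\frac{3}{41}>0.05 .
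\]
The event has probability $\mE[q(\calX)^2(1-q(\calX))^{38}]$, which is positive under Assumption~\ref{ass:nondeg}.

\section{Main takeaways}\label{sec:takeaways}

The proof separates the deterministic part of the sawtooth from the probabilistic part. This has three consequences for how the theorem should be read.

\begin{itemize}
\item A peak budget rejects whenever its neighbors do, on every run of the test. At $\alpha=0.05$, for instance, the thousandth permutation can cancel a rejection based on the first $999$, but can never create one. This supports the advice of \citet{cha2026} to choose $(B+1)\alpha\in\mathbb{N}$.
\item The level alone determines where strict local maxima can occur. The statistic, the alternative and the sampling scheme affect only the sizes of the steps, and one pattern of positive probability makes both steps at a peak index nonzero.
\item The comparison is local. It does not rank different peaks, and it gives no upper bound on the steps. For the latter, see the separate $O(B^{-1/2})$ bound on downward steps in \citet[Proposition~1]{cha2026}.
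\end{itemize}

\appendix

\section{Proofs}\label{sec:proofs}

We first prove the theorem directly from the definitions, and then the two additional statements.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Put $k=k_B$. The tests with budgets $B-1$, $B$ and $B+1$ reject when
\[
R_{B-1}\le k-1,\qquad R_B\le k,\qquad R_{B+1}\le k,
\]
respectively. The first and third conditions each imply the second, since $R_B\le R_{B-1}+1$ and $R_B\le R_{B+1}$.

The jump at $B$ gives $k=\lfloor B\alpha\rfloor$, so $0\le k<B$. Consider the event $W_B$ that the indicators begin with $k$ ones, then $B-k$ zeros, then a one. On it, $(R_{B-1},R_B,R_{B+1})=(k,k,k+1)$, so only the second condition holds. Hence
\begin{equation}\label{eq:gap}
\Pow(B)-\Pow(B\pm1)\;\ge\;\mP(W_B)\;=\;\mE\bigl[q(\calX)^{k+1}(1-q(\calX))^{B-k}\bigr]\;>\;0,
\end{equation}
because $q(\calX)>0$ always and $q(\calX)<1$ with positive probability.

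\medskip
\noindent(ii) The fractional part of $(B+1)\alpha$, namely $(B+1)\alpha-1-k_B$, rises by $\alpha$ at each plateau and falls by $1-\alpha$ at each jump. As it stays in $[0,1)$, every run of plateaus and every run of jumps must end. So there are infinitely many runs of jumps, and the last index of each is a peak index.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
The first inequality in \eqref{eq:gap} came from inclusions of events, so it holds under any joint distribution. This gives the bound, and shows that $\mP(W_B)>0$ is sufficient for a strict local maximum.

For necessity, note that $E_B\setminus E_{B+1}=\{R_B=k_B,\ Y_{B+1}=1\}$. On this event, $(Y_1,\ldots,Y_{B+1})$ is a rearrangement of the pattern in \eqref{eq:witness}. If the indicators are exchangeable and $\mP(W_B)=0$, every such rearrangement has probability zero, and therefore $\Pow(B)=\Pow(B+1)$.
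\end{proof}

\subsection{Proof of Corollary~\ref{cor:wor}}

\begin{proof}
By Remark~\ref{rem:converse}, we may assume that $B$ is a peak index. The indicators are exchangeable, so by Proposition~\ref{prop:general} it remains to decide when $\mP(W_B)>0$. Given $\calX$, the set $\calG\setminus\{\mathrm{id}\}$ has $|\calG|q(\calX)-1$ elements that produce an exceedance and $|\calG|-|\calG|q(\calX)$ that do not. The pattern in \eqref{eq:witness} has positive conditional probability exactly when the first number is at least $k_B+1$ and the second is at least $B-k_B$. These are the two inequalities in the statement.
\end{proof}

\end{document}
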